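# Asymptotic Blocking Probabilities with Advance Reservations and Infinite-Mean Holding Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a loss system with subexponential demands, the blocking probability is asymptotic to the probability that one demand exceeds the capacity, provided that holding times and reservation lead times have finite means. We ask what happens when both means are infinite. We consider one resource, Poisson arrivals and integer demands, with power laws of index $\alpha>1$ for demands, $\beta<1$ for holding times and $\gamma<1$ for lead times. Although the offered load is infinite, there is a unique stationary regime, and it has three phases as the capacity $C$ grows. If $\alpha(1-\beta)<1-\gamma$, the blocking probability tends to zero. It obeys the classical formula when $\alpha<\sigma=\beta(\alpha+1)/(2-\beta-\gamma)$, and has exact order $C^{-\sigma}$ otherwise. If $\alpha(1-\beta)>1-\gamma$, the blocking probability stays bounded away from zero and one, and the idle capacity is stochastically bounded. Thus added capacity removes blocking only if the demands are sufficiently heavy-tailed. The case $\alpha(1-\beta)=1-\gamma$ is not treated.

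**Keywords:** loss networks; advance reservations; subexponential distributions; phase transition.

## 1. Introduction

Many reusable resources, such as bandwidth, rental equipment and skilled staff, are booked ahead of use. A request specifies an amount $B$, a lead time $D$ and a holding time $\theta$. It is accepted if the amount is still free throughout the requested period, and is lost otherwise. The basic performance measure is the stationary probability $p(C)$ that a request is lost when the capacity is $C$.

Without reservations, Poisson arrivals lead to Erlang's formula and its multirate extensions, which depend on the holding time only through its mean [5, 6, 12]. Much less is known with reservations. Coffman, Jelenković and Poonen [3] obtained acceptance probabilities in special cases through a connection with on-line interval packing. Sequential packing with random lengths, a unit-capacity relative of our model, is studied in [4]. Van de Vrugt, Litvak and Boucherie [13] showed that reservations can either raise or lower blocking. Maillardet and Taylor [10] studied an infinite-server version of the booking calendar. Levi and Shi [8] (see also [2]) used such a version to bound blocking at high volume, for bounded lead and holding times.

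The closest result to ours is that of Lu and Radovanović [9]. For renewal arrivals and subexponential demands with finite mean, they proved that

$$p(C)\sim \mathbb P[B>C]\quad\text{as } C\to\infty, \tag{1}$$

with or without reservations. The laws of $\theta$ and $D$ do not appear in (1), and are only required to have finite means. The proof compares the system with one of unlimited capacity.

In this paper we ask what becomes of (1) when both means are infinite. The comparison system then has infinite occupancy and gives no information. One might expect long requests to clog the resource. However, the calendar now holds bookings arbitrarily far ahead, and a large booking turns away long requests that would overlap it. To our knowledge, this competition has not been studied.

We determine its outcome for one resource, Poisson arrivals and the power laws specified in Section 2. With $\alpha,\beta,\gamma$ the tail indices of $B,\theta,D$, put

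$$\alpha_c=\frac{1-\gamma}{1-\beta},\qquad \sigma=\frac{\beta(\alpha+1)}{2-\beta-\gamma}.$$

There are three phases.

- If $\alpha<\alpha_c$ and $\alpha<\sigma$, formula (1) remains true despite the infinite load.
- If $\sigma\le\alpha<\alpha_c$, then $p(C)$ has exact order $C^{-\sigma}$.
- If $\alpha>\alpha_c$, then $p(C)$ stays bounded away from zero, and only a stochastically bounded number of units are idle.

The threshold has a simple heuristic explanation. Long requests need a time of order $u=C^{1/(1-\beta)}$ to fill the resource. Over that horizon about $u^{1-\gamma}$ bookings have already been requested, and the largest has size about $u^{(1-\gamma)/\alpha}$. This reaches the scale $C$ when $\alpha<\alpha_c$. The main difficulty in the proofs is that acceptance is not monotone in the input, since rejecting one request can make room for others. We therefore use estimates that hold whatever the earlier decisions were.

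Section 2 introduces the model, states the existence result (Theorem 1) and proves three lemmas. Section 3 treats $\alpha<\alpha_c$ (Theorem 2), and Section 4 treats $\alpha>\alpha_c$ (Theorem 3). Examples are given in Section 5 and concluding remarks in Section 6. The Appendix proves Theorem 1.

## 2. Systems with advance reservations and infinite load

Requests arrive at a pool of integer capacity $C\ge1$ according to a Poisson process of fixed rate $\lambda$ on $\mathbb R$. A request $r$ arriving at time $\tau$ asks for $B$ units during the interval $I(r)=[\tau+D,\tau+D+\theta)$. We call $B$ its *size*, and say that $r$ *covers* the points of $I(r)$. The triples $(B,\theta,D)$ are i.i.d., have independent components, and are independent of the arrival times.

**Assumptions.**

- $B$ is a positive integer, $f(b)=\mathbb P[B=b]>0$ for every $b\ge1$, and $f(b)\sim c_Bb^{-\alpha-1}$, where $c_B>0$ and $\alpha>1$.
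- $\theta>0$ and $\bar G(u)=\mathbb P[\theta>u]\sim c_\theta u^{-\beta}$, where $c_\theta>0$ and $0<\beta<1$.
- $D$ has a density $h(u)\asymp(1+u)^{-\gamma-1}$ on $[0,\infty)$, where $0<\gamma<1$. We write $\bar H(u)=\mathbb P[D>u]$.

Here $\sim$ means that the ratio tends to one, and $\asymp$ that it lies between positive constants. The letters $c$ and $K$ denote positive constants that may change from line to line. Outside the Appendix they do not depend on $C$.

Let $Q_t(s)$ be the total size of the requests that are accepted by time $t$ and cover $s$. The free capacity on an interval $J$ is

$$R_t(J)=C-\max_{s\in J}Q_t(s),$$

which is nonincreasing in $t$. A request is accepted if and only if $B\le R_{\tau-}(I(r))$.

A *solution* is an assignment of decisions to all requests that obeys this rule and is nonanticipating. The latter means that the decisions are adapted to a filtration for which the input is a marked Poisson process. The rule implies $Q_t(s)\le C$.

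**Theorem 1.** *Under the Assumptions, for every $C$ there is an almost surely unique solution. It is a nonanticipating function of the input and is stationary. For each bounded interval $J$, with probability tending to one as $S\to\infty$, the system started empty at time $-S$ accepts the same requests meeting $J$ as this solution.*

The proof is in the Appendix. The stationary blocking probability is

$$p(C)=\mathbb P\big[B>R_0([D,D+\theta))\big],$$

where $(B,\theta,D)$ is independent of the system. By Theorem 1, it is also the limiting blocking probability of an initially empty system. The amount in use at time $0$ is $Q_0(0)$, and Campbell's formula gives

$$\mathbb E Q_0(0)=\lambda\,\mathbb E\big[B\theta;\ B\le R_0([D,D+\theta))\big]. \tag{2}$$

**Remark.** If $\mathbb E\theta=\infty$ but $\mathbb ED<\infty$, there is no stationary solution. Indeed, in such a solution only finitely many requests accepted by time $0$ would end after $0$. For some $A$, with probability at least $1/2$, none of them arrived by time $-A$. Independently, $(-A,0]$ contains no arrival with positive probability. The calendar is then empty, so the right side of (2) is infinite, whereas the left side is at most $C$.

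### 2.1. Counting requests

Unless we say "accepted", a set of requests includes those that are rejected.

A request is *current* if it covers $0$. Its *age* is $a=-\tau$, and its *elapsed time* is $k=a-D$. A request is *pending* if $\tau\le0<\tau+D$.

The starting times $\tau+D$ form a Poisson process of rate $\lambda$ with independent marks $(B,\theta,D)$. Hence the mean number of current requests with $k\le x$ and $D>d$ is

$$\lambda m(x)\bar H(d),\qquad\text{where } m(x)=\int_0^x\bar G(v)\,dv\le Kx^{1-\beta}. \tag{3}$$

Pending requests start at rate $\lambda\bar H(s)$ at $s>0$. The mean number of them that meet $[s,s+x]$ is therefore at most

$$\lambda\int_0^s\bar H(v)\bar G(s-v)\,dv+\lambda x. \tag{4}$$

The integral in (4) is at most $m(s)$, and for $s\ge1$ it is at most $Ks^{1-\beta-\gamma}$.

Let $\Lambda(t,J)$ be the mean number of requests with $\tau\le t$ and $I(r)\subset J$. Fix $k_0\ge1$ with $\mathbb P[\theta\le k_0/2]>0$. Counting requests that start in $[-k,-k/2]$ and have $\theta\le k/2$ and $D>a$, we get

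$$\Lambda(-a,[-k,0))\ge cka^{-\gamma},\qquad a\ge k\ge k_0. \tag{5}$$

We write $f_*=\min_{1\le b\le C}f(b)$, so that $f_*\ge cC^{-\alpha-1}$. We also fix a number $g$ with

$$\gamma<g<1,\qquad g(1-\beta)<\gamma. \tag{6}$$

Finally, we use the Mecke formula [7, Theorem 4.1]. For a Poisson process $\Pi$ with intensity measure $\mu$ and any measurable $\Phi\ge0$, it states that $\mathbb E\sum_{r\in\Pi}\Phi(r,\Pi)=\int\mathbb E\,\Phi(r,\Pi\cup\{r\})\,\mu(dr)$.

### 2.2. Three lemmas

The first lemma shows that early requests create bottlenecks, whatever else has been booked.

**Lemma 1.** *In any solution, for every bounded interval $J$, time $t$ and $x>0$,*

$$\mathbb P[R_t(J)\ge x]\le\exp(-xf_*\Lambda(t,J)).$$

*The bound also holds if one fixed request is added to the input. It holds for a system started empty at time $-S$ if $\Lambda$ counts only arrivals after $-S$.*

**Proof.** We may take $x$ to be an integer. Call a request *tight* if $I(r)\subset J$, $R_{\tau-}(J)\ge x$, and

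$$R_{\tau-}(I(r))-x<B\le R_{\tau-}(I(r)).$$

A tight request is accepted and leaves $R_\tau(J)<x$. The displayed condition allows $x$ values of $B$, all in $\{1,\dots,C\}$.

Let $N$ count the tight requests arriving after time $t_0<t$, and let $\Gamma$ be its compensator. Then $1[N=0]e^{\Gamma}$ is a martingale with mean one. On $\{R_t(J)\ge x\}$ we have $N_t=0$ and $\Gamma_t\ge xf_*(\Lambda(t,J)-\Lambda(t_0,J))$. Letting $t_0\to-\infty$, or taking $t_0=-S$, proves the claims. An added fixed request does not affect the argument. $\Diamond$

In particular, for every $q\ge1$,

$$\|R_t(J)\|_q\le K_q\,C^{\alpha+1}/\Lambda(t,J). \tag{7}$$

The second lemma shows that one early request keeps some capacity away from long requests, whether or not it is itself accepted.

**Lemma 2.** *Let $\mathcal R$ be a set of requests whose intervals contain $J$. Let $X_v$ be $C$ minus the total size of the members of $\mathcal R$ accepted by time $v$. Suppose that $X_t\ge3x$, and that a request outside $\mathcal R$, with interval inside $J$ and size in $[x,2x]$, arrives by time $t$. Then $X_v\ge x$ for all $v$.*

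**Proof.** If that request is accepted, it shares a point with all members of $\mathcal R$, and the capacity constraint gives $X_v\ge x$. If it is rejected, then $R_t(J)<2x$. The members of $\mathcal R$ accepted after $t$ then have total size less than $2x$. $\Diamond$

The third lemma is the Poisson form of a standard inequality for truncated sums (compare [11]).

**Lemma 3.** *Consider a Poisson number of requests, with mean at most $n$, whose sizes are independent copies of $B$. Let $V$ be the sum of those sizes that are at most $y$. Then $\mathbb P[V>x]\le(en\,\mathbb EB/x)^{x/y}$.*

**Proof.** By convexity, $\mathbb Ee^{sV}\le\exp(n\,\mathbb EB\,(e^{sy}-1)/y)$. Apply Markov's inequality with $e^{sy}=1+x/(n\,\mathbb EB)$. $\Diamond$

## 3. Blocking probability with heavier-tailed demands

Define

$$\nu=\frac{2-\beta-\gamma}{\alpha+1},\qquad T=C^{1/\nu},\qquad \rho=T^{1-\beta}.$$

The proof below shows that $T$ is the scale at which holding times begin to cause rejection, and that $\rho$ is the order of the carried load. Note that $T^{-\beta}=C^{-\sigma}$.

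**Theorem 2.** *Let the Assumptions hold with $\alpha<\alpha_c$. Then, as $C\to\infty$,*

$$p(C)\sim\mathbb P[B>C]\quad\text{if }\alpha<\sigma,\qquad\qquad p(C)\asymp C^{-\sigma}\quad\text{if }\alpha\ge\sigma.$$

*In both cases $\mathbb EQ_0(0)\asymp\rho=o(C)$.*

**Proof.** The condition $\alpha<\alpha_c$ gives

$$1-\beta<\nu<(1-\gamma)/\alpha. \tag{8}$$

We can therefore fix $\delta\in(0,1)$ with $\rho C^\delta=o(C)$. Then

$$\rho C^{-\alpha-1}=T^{\gamma-1}=o(C^{-\alpha-\delta}). \tag{9}$$

Throughout, $C$ is large.

*Step 1: the lower bound.* Clearly $p(C)\ge\mathbb P[B>C]$. For large $u$, consider the requests arriving in $(-2u,-u]$ with $B=1$, $D\le1$ and $\theta>2u$. Their mean number is at least $c_1u^{1-\beta}$. Each covers all of $J=[-u/2,0)$, so at most $R_{-2u}(J)$ of them are accepted. By (5) and (7),

$$\mathbb ER_{-2u}(J)\le KC^{\alpha+1}u^{\gamma-1}=K(T/u)^{2-\beta-\gamma}u^{1-\beta}.$$

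Take $u$ to be a sufficiently large constant multiple of $T$. Then on average at least $c_1u^{1-\beta}/2$ of these requests are rejected. The mean number of all rejections in $(-2u,-u]$ is $\lambda u\,p(C)$. Hence

$$p(C)\ge\max\{\mathbb P[B>C],\ cT^{-\beta}\}. \tag{10}$$

*Step 2: classifying the requests.* Consider a tagged request with size $B$, lead time $d$ and holding time $\ell\le T$. By stationarity, it is blocked with probability $\mathbb P[B>R_{-d}([0,\ell))]$. This is at most the probability of

$$\mathcal B=\{B>R_0([0,\ell))\}.$$

All bounds below are uniform in $\ell\le T$. Divide the current requests into three types.

- *Type 1:* $a\le T$ and $k\ge a/2$.
- *Type 2:* $2^jT<a\le2^{j+1}T$ and $k\ge2^{gj}T/2$ for some $j\ge0$.
- *Type 3:* all other current requests.

By (3), the mean number of type 1 requests is at most $K\rho$.

Let $Z$ be the total size of the accepted type 2 requests. Those with index $j$ contribute at most $R_{-2^{j+1}T}([-2^{gj}T/2,0))$. By (5)–(7) and (9),

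$$\|Z\|_q\le K_q\,C^{\alpha+1}T^{\gamma-1}\sum_{j\ge0}2^{-j(g-\gamma)}\le K_q\,\rho. \tag{11}$$

By Lemma 1, this remains true, with the same constants, after adding any fixed request that is not of type 2.

Next put $w=\int_0^T\bar G(v)\bar H(v)\,dv$. A type 3 request with $a\le T$ has $D>k$, so the mean number of these is at most $\lambda w$. A type 3 request with $2^jT<a\le2^{j+1}T$ has $k<2^{gj}T/2$ and $D>2^{j-1}T$. By (3) and (6), the mean number of these, summed over $j$, is at most

$$KT^{1-\beta-\gamma}\sum_{j\ge0}2^{j(g(1-\beta)-\gamma)}\le Kw.$$

Call a request *secondary* if it is of type 3, or if it is pending and starts before $\ell$. The mean number of secondary requests is at most $Kw_\ell$, where $w_\ell=w+\int_0^\ell\bar H(v)\,dv$. Direct integration gives

$$w\le K\rho,\qquad \mathbb E[w_\theta;\ \theta\le T]\le2w\le K(T^{1-\beta-\gamma}+\log T). \tag{12}$$

Every request contributing to $Q_0(s)$ for some $s\in[0,\ell)$ is of type 1, of type 2, or secondary.

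*Step 3: blocking requires a large request.* Fix $\epsilon\in(0,1)$. Call a request *large* if its size exceeds $\eta C$, where $\eta>0$ is chosen below. From now on, constants may depend on $\epsilon$ and $\eta$.

For each integer $0\le i\le T$, consider the requests that are of type 1 or 3, or are pending and meet $[i,i+1]$. By Step 2 and (4), their mean number is at most $K\rho$. Let $V_i$ be the total size of those that are not large. Let $\mathcal E$ be the event that $Z$ or some $V_i$ exceeds $\epsilon C/2$. By (11) and Lemma 3,

$$\mathbb P[\mathcal E]\le K_q(\rho/C)^q+(T+1)(K\rho/C)^{\epsilon/(2\eta)}=o(C^{-\alpha}), \tag{13}$$

once $q$ is large and $\eta$ is small.

Suppose that $\mathcal B$ occurs, $\mathcal E$ does not, and $B\le(1-\epsilon)C$. There is a point $s\in[0,\ell)$ with $Q_0(s)>C-B\ge\epsilon C$, and a large accepted request must cover it. Thus one of the following events occurs.

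- $\mathcal B_1$: some large accepted secondary request covers a point $s\in[0,\ell)$ with $Q_0(s)+B>C$.
- $\mathcal B_2$: $\mathcal B$ occurs and some large type 1 request is accepted.

*Step 4: the event $\mathcal B_1$.* For a secondary request $r$, let $V_r$ be the total size of the other requests that are of type 1 or 3, or are pending and meet $I(r)\cap[0,\ell)$. If $r$ has size $b$ and causes $\mathcal B_1$, then

$$\eta C<b\le C,\qquad C-b<B+Z+V_r.$$

Apply the Mecke formula to the number of such requests, and sum over $b$ first. The law of $B+V_r$ does not depend on $b$. The variable $Z$ may depend on $b$, but it satisfies (11) uniformly. Writing $x=C-b$, the sum is at most

$$KC^{-\alpha-1}\sum_{x\ge0}\Big(\min\{1,K\rho^2/x^2\}+\mathbb P[B+V_r>x/2]\Big)\le KC^{-\alpha-1}(\rho+\mathbb EV_r).$$

It remains to integrate over the other coordinates of $r$.

- If $r$ is of type 3, then $\mathbb EV_r\le K(\rho+w_\ell)$. These requests have total intensity at most $Kw$, and $w(\rho+w_\ell)\le K\rho w_\ell$ by (12).
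- If $r$ is pending with holding time $\theta_r$, then $\mathbb EV_r\le K(\rho+\min\{\theta_r,T\})$ by (4). The average of this over $\theta_r$ is at most $K\rho$, and the starting times have total intensity at most $\lambda w_\ell$.

Using (9), we obtain

$$\mathbb P[\mathcal B_1]\le KT^{\gamma-1}w_\ell. \tag{14}$$

*Step 5: a barrier for type 1 requests.* For $-T\le t\le0$, let $X_t$ be $C-Z$ minus the total size of the type 1 requests accepted by time $t$. This process is nonnegative and nonincreasing.

Put $a_i=3^{-i/\nu}T$ and $x_i=a_i^\nu/2=3^{-i}C/2$. Let $n$ be the largest index with $a_n\ge T^\delta$. Let $\mathcal G$ be the event that $Z\le C/2$ and that, for every $1\le i\le n$, some request with interval inside $[-a_i/2,0)$ and size in $[x_i,2x_i]$ arrives by time $-a_{i-1}$.

By (5), the mean number of such requests is at least $ca_i^{1-\gamma-\alpha\nu}$ for each $i$. By (8), this exceeds a fixed positive power of $C$. Since $n=O(\log C)$, (11) gives $\mathbb P[\mathcal G^c]=o(C^{-\alpha})$.

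On $\mathcal G$ we have $X_{-a_0}\ge x_0$. The type 2 requests and the type 1 requests of age at least $a_i$ all cover $[-a_i/2,0)$. Since $x_{i-1}=3x_i$, Lemma 2 and induction give $X_{-a_i}\ge x_i$ for all $i\le n$. Thus $X_{-a}\ge a^\nu/6$ for $a_n\le a\le T$. For $a<a_n$ we have $a^\nu<3C^\delta$. Therefore, on $\mathcal G$,

$$X_t+C^\delta\ge c(1+|t|)^\nu,\qquad -T\le t\le0. \tag{15}$$

*Step 6: the event $\mathcal B_2$.* Let $W$ be the total size of the secondary requests, and put $y=B+W+C^\delta$. For $s\in[0,\ell)$ we have $Q_0(s)\le C-X_0+W$. Hence $\mathcal B$ implies $X_0<y$.

Condition on the $\sigma$-field $\mathcal H$ generated by $B$ and all requests not of type 1. The variables $y$ and $Z$ and the event $\mathcal G$ are $\mathcal H$-measurable. For $Z$, this holds because it is determined by the input before $-T$. Given $\mathcal H$, the type 1 requests still form a Poisson process with independent sizes. Their arrival rate at time $t$ is at most $\lambda\bar G(|t|/2)\le K(1+|t|)^{-\beta}$.

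Let $\psi(x)=(x+y)^{-\alpha}$. For integers $x\ge0$,

$$\sum_{b\le x}f(b)\big(\psi(x-b)-\psi(x)\big)\le\frac{K\psi(x)}{x+y}, \tag{16}$$

with $K$ independent of $y\ge1$. To see this, split the sum at $(x+y)/2$. For smaller $b$, the difference is at most $Kb(x+y)^{-\alpha-1}$, and $\mathbb EB<\infty$. For larger $b$, we have $f(b)\le K(x+y)^{-\alpha-1}$, and $\sum_{z\ge0}\psi(z)\le\sum_{z\ge1}z^{-\alpha}<\infty$.

The terms in (16) are nonnegative, so rejections can only reduce the drift of $\psi(X_t)$. On $\mathcal G$, (15) and (16) bound this drift by $K(1+|t|)^{-\beta-\nu}\psi(X_t)$. Hence, given $\mathcal H$ and on $\mathcal G$,

$$\psi(X_t)\exp\Big(-K\int_{-T}^t(1+|v|)^{-\beta-\nu}dv\Big)$$

is a supermartingale. By (8), $\beta+\nu>1$, so the integral is bounded uniformly in $C$.

Let $\zeta$ be the first time at which a large type 1 request is accepted. By optional stopping, on $\mathcal G\cap\{\zeta\le0\}$ the conditional probability of $\{X_0<y\}$, given $\mathcal H$ and the history up to $\zeta$, is at most $Ky^\alpha\psi(X_\zeta)$.

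To have $X_\zeta=z$, the request must have size exactly $X_{\zeta-}-z$, and this size must exceed $\eta C$. The compensation formula therefore gives

$$\mathbb P[\zeta\le0,\ X_\zeta=z\mid\mathcal H]\le K\rho\max_{b>\eta C}f(b)\le KT^{\gamma-1}.$$

Since $y^\alpha\sum_{z\ge0}\psi(z)\le Ky$, summing over $z$ and using (9) yields

$$\mathbb P[\mathcal B_2]\le KT^{\gamma-1}\mathbb Ey+\mathbb P[\mathcal G^c]\le KT^{\gamma-1}w_\ell+o(C^{-\alpha}). \tag{17}$$

*Step 7: conclusion.* By (13), (14) and (17),

$$\mathbb P[\mathcal B]\le\mathbb P[B>(1-\epsilon)C]+KT^{\gamma-1}w_\ell+o(C^{-\alpha}). \tag{18}$$

Average over the holding time, counting every request with $\theta>T$ as blocked. By (9) and (12),

$$p(C)\le\big((1-\epsilon)^{-\alpha}+o(1)\big)\mathbb P[B>C]+KT^{-\beta}.$$

If $\alpha\ge\sigma$, this and (10) give $p(C)\asymp C^{-\sigma}$. If $\alpha<\sigma$, divide by $\mathbb P[B>C]$, let $C\to\infty$, and then let $\epsilon\to0$.

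Finally, Step 2 gives $\mathbb EQ_0(0)\le K\rho$. For the reverse bound, note that $T^{\gamma-1}w_\ell\le K(\ell/T)^{1-\gamma}+o(1)$. By (18), there is $\epsilon_1>0$ such that a request with any holding time $\ell\le\epsilon_1T$ is accepted with probability at least $1/2$. Then (2) gives $\mathbb EQ_0(0)\ge\frac\lambda2\mathbb E[\theta;\theta\le\epsilon_1T]\ge c\rho$. $\Diamond$

**Remark.** In both phases of Theorem 2 the utilization $\mathbb EQ_0(0)/C$ tends to zero. This happens although the offered load is infinite and every request that fits is accepted.

## 4. Blocking probability with lighter-tailed demands

Call a point $s$ *full* at time $t$ if $Q_t(s)=C$. Let

$$L_t=\inf\{s\ge1:\ Q_t(t+s)=C\}$$

be the distance to the first full point that is at least one time unit ahead. We show that, above the threshold, this distance does not grow with the capacity.

**Theorem 3.** *Let the Assumptions hold with $\alpha>\alpha_c$. There are $\delta>0$ and $K<\infty$ such that, for all $C\ge1$ and $u\ge1$,*

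$$\mathbb P[L_0\ge u]\le Ku^{-\delta},\qquad \mathbb P[C-Q_0(0)>u]\le Ku^{-\delta}. \tag{19}$$

*Moreover,*

$$\inf_{C\ge1}p(C)>0,\qquad \limsup_{C\to\infty}p(C)<1.$$

**Proof.** Choose $\delta>0$ so small that

$$3\delta<\min\{\gamma,1-\beta\},\qquad 1-\gamma-\alpha(1-\beta-3\delta)\le-\delta. \tag{20}$$

It suffices to prove (19) for $u$ larger than a constant independent of $C$. Put $x=u^{1-\beta-2\delta}$.

*Step 1: if no full point is near, many requests have been admitted.* Let $\Theta_t=\int_{t-u/4}^t1[L_v\ge u]\,dv$. For $0\le t\le u/4$ we have $\Theta_t\ge\int_0^t1[L_v\ge u]\,dv$. Hence, on every sample path,

$$\int_0^{u/4}1[L_t\ge u,\ \Theta_t\le u^{1-\delta}]\,dt\le u^{1-\delta}.$$

Taking expectations and using stationarity gives

$$\mathbb P[L_0\ge u,\ \Theta_0\le u^{1-\delta}]\le4u^{-\delta}. \tag{21}$$

Let $N$ count the requests with

$$\tau\in[-u/4,-2],\quad L_{\tau-}\ge u,\quad B=1,\quad D\in[1,2],\quad\theta\in(u/4,u/2].$$

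Each of them is accepted, since its interval lies in $[\tau+1,\tau+u)$, which contains no full point. Each covers $0$ and ends before $u$.

The compensator $\Gamma$ of this count satisfies $\Gamma\ge cu^{-\beta}(\Theta_0-2)$. The exponential martingale of a counting process gives $\mathbb E\exp(-N+(1-e^{-1})\Gamma)=1$. Therefore

$$\mathbb P[\Theta_0>u^{1-\delta},\ N\le x]\le\exp(x-cu^{1-\beta-\delta})\le Ku^{-\delta}. \tag{22}$$

*Step 2: these requests leave room when they end.* Let $U(s)$ be the total size of the pending requests covering $s$. For $s\ge u$,

$$Q_0(s)\le Q_0(0)-N+U(s)\le C-N+U(s).$$

So, if $N>x$, a point $s\in[u,2u)$ can be full at time $0$ only if $U(s)>x$.

Put $y=xu^{-\delta}$. By (20), the probability that some pending request of size greater than $y$ starts before $2u$ is at most

$$Ku^{1-\gamma}y^{-\alpha}\le Ku^{-\delta}.$$

Cover $[u,2u)$ by $\lceil u\rceil$ consecutive unit intervals. By (4) and (20), the mean number of pending requests meeting any one of them is at most $K(1+u^{1-\beta-\gamma})\le Kxu^{-\delta}$. Applying Lemma 3 to each interval gives

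$$\mathbb P\Big[\max_{u\le s<2u}U(s)>x\Big]\le Ku^{-\delta}+(u+1)(Ku^{-\delta})^{u^\delta}\le Ku^{-\delta}.$$

Together with (21) and (22), this proves

$$\mathbb P[u\le L_0<2u]\le Ku^{-\delta}. \tag{23}$$

No constant in this argument depends on $C$.

*Step 3: proof of (19) and of the lower bound.* Since $\mathbb ED=\infty$, we have $\Lambda(0,[1,u))\to\infty$ as $u\to\infty$. Lemma 1 then shows that $L_0<\infty$ almost surely, for each fixed $C$. Summing (23) over $u,2u,4u,\dots$ gives the first bound in (19).

If $L_0<u$, some $s\in[1,u)$ is full, and $C=Q_0(s)\le Q_0(0)+U(s)$. Thus $C-Q_0(0)$ is at most the total size of the pending requests that start before $u$. That total has mean at most $Ku^{1-\gamma}$, so Markov's inequality gives the second bound in (19).

Choose $u_0$ with $\mathbb P[L_0<u_0]\ge1/2$ for every $C$. On this event, any request arriving at time $0$ with $D\le1$ and $\theta>u_0$ is blocked. Hence

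$$p(C)\ge\tfrac12\,\mathbb P[D\le1]\,\bar G(u_0)>0\quad\text{for all } C.$$

*Step 4: the upper bound.* Now put

$$a_i=3^{i(\alpha+2)/(g-\gamma)},\qquad J_i=[-a_i^g/2,0).$$

A current request belongs to *class $i$* if its age is in $(a_i,a_{i+1}]$. Such a request is *long* if it covers all of $J_i$. By (5), $\Lambda(-a_{i+1},J_i)\ge c\,3^{i(\alpha+2)}$ for large $i$. Define $n$ by $3^n\le C<3^{n+1}$. For all $i$ beyond a constant independent of $C$, the following bounds hold.

- By (3), class $i$ contains a request that is not long with probability at most $Ka_i^{g(1-\beta)-\gamma}$.
- If $i\ge n$, then by Lemma 1 the probability that some long request of class $i$ is accepted is at most $\mathbb P[R_{-a_{i+1}}(J_i)\ge1]\le\exp(-c3^i)$.
- If $i<n$, some request with interval inside $J_i$ and size in $[3^i,2\cdot3^i]$ arrives by time $-a_{i+1}$, except with probability at most $\exp(-c9^i)$.

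Fix $\ell_0$ with $\mathbb P[D+\theta\le\ell_0]>0$. The probability that some request starting in $(0,\ell_0)$ arrives by time $-a_i$ is at most $\lambda\ell_0\bar H(a_i)$.

By (6), the three bounds in the list are summable in $i$. Choose $i_0$, independent of $C$, such that their sum over $i\ge i_0$, plus $\lambda\ell_0\bar H(a_{i_0})$, is at most $1/2$.

Let $C\ge3^{i_0}$, and suppose that none of these exceptional events occurs. No request of class $n$ or higher is accepted. Apply Lemma 2 successively for $i=n-1,\dots,i_0$, with $x=3^i$, $J=J_i$ and $\mathcal R$ the long requests of classes at least $i$. It follows that

$$R_{-a_{i_0}}([0,\ell_0))\ge3^{i_0}.$$

This event thus has probability at least $1/2$. It is independent of the event that nothing arrives in $(-a_{i_0},0]$. Therefore

$$1-p(C)\ge\tfrac12e^{-\lambda a_{i_0}}f(1)\,\mathbb P[D+\theta\le\ell_0],$$

and the right side is positive and independent of $C$. $\Diamond$

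**Remark.** Theorem 1 and Steps 1–3 above use only two properties of the demand law: $f(b)>0$ for all $b\ge1$, and $\mathbb P[B>x]\le Kx^{-\alpha}$ for some $\alpha>\max\{1,\alpha_c\}$. Hence (19) and $\inf_Cp(C)>0$ hold under these weaker conditions.

## 5. Examples

**Example 1.** Take $\beta=4/5$ and $\gamma=1/10$. Then $\alpha_c=9/2$ and $\sigma=8(\alpha+1)/11$, and all three phases occur as the demand tail varies.

| Demand index | Blocking probability | Mean amount in use |
|---|---|---|
| $1<\alpha<8/3$ | $\sim\mathbb P[B>C]$ | $\asymp C^{2(\alpha+1)/11}$ |
| $8/3\le\alpha<9/2$ | $\asymp C^{-8(\alpha+1)/11}$ | $\asymp C^{2(\alpha+1)/11}$ |
| $\alpha>9/2$ | bounded away from $0$ and $1$ | $\sim C$ |

As the demand tail becomes lighter, the decay exponent of $p(C)$ rises from $1$ towards $4$. It then drops to $0$.

**Example 2.** Let $B$ be a log-normal variable, or a Weibull variable with shape less than one, rounded up to an integer. These laws are subexponential, so (1) holds when $\theta$ and $D$ have finite means. In that case $p(C)$ decays faster than any power of $C$. If instead $\theta$ and $D$ satisfy our Assumptions, the remark after Theorem 3 gives $\inf_Cp(C)>0$. This holds for all $\beta,\gamma\in(0,1)$ and every arrival rate, however small.

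## 6. Concluding remarks

We have studied a Poisson loss system with one resource, in which demands, holding times and lead times follow power laws and the last two have infinite means. Distant bookings make a stationary regime possible. Whether they also keep a large resource from filling depends on the sign of $\alpha(1-\beta)-(1-\gamma)$. When it is negative, the blocking probability has order $C^{-\min\{\alpha,\sigma\}}$, and formula (1) holds if $\alpha<\sigma$. When it is positive, blocking persists at every capacity.

We have not determined the behavior at $\alpha=\alpha_c$, the constant in the phase $p(C)\asymp C^{-\sigma}$, or whether $p(C)$ converges when $\alpha>\alpha_c$. Our proofs use Poisson arrivals, and they do not cover the renewal arrivals or multiple resource types allowed in [9].

## Appendix

We prove Theorem 1 by a backward coupling, in the spirit of Borovkov's renovating events [1]. The calendar is never empty, so we use instead points that no accepted request covers. Here $C$ is fixed and constants may depend on it. We consider systems started empty at time $-S$, and let $S=\infty$ stand for an arbitrary solution, if one exists.

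*Step 1: old requests rarely cover a given point.* We claim that for every $\epsilon>0$ there is $A$ such that, for all sufficiently large $S\le\infty$,

$$\mathbb P[\text{some accepted request of age at least }A\text{ covers }0]\le\epsilon. \tag{24}$$

A current request with elapsed time $k$ and lead time $d$ has age $a=k+d$. It can be accepted only if $[-k,0)$ has free capacity when it arrives. By the Mecke formula and Lemma 1, the probability in (24) is at most

$$\lambda\iint_{A\le k+d\le S}\bar G(k)h(d)\,e^{-f_*\Lambda_S(k,d)}\,\mathrm dk\,\mathrm dd. \tag{25}$$

Here $\Lambda_S(k,d)$ is the mean number of requests that arrive in $[-S,-a)$ with intervals inside $[-k,0)$. With $z=S-a$, we have

$$\Lambda_S(k,d)\ge c\int_0^{k/2}\mathbb P[d+v<D\le d+v+z]\,dv,\qquad k\ge k_0. \tag{26}$$

For $k<k_0$ we bound the exponential in (25) by one. Split (25) into three regions.

(i) If $a\le S/2$, then $z\ge a$, and (26) gives $\Lambda_S\ge ck(k+d)^{-\gamma}$. Moreover,

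$$\int_0^\infty\bar G(k)e^{-ck(k+d)^{-\gamma}}dk\le\int_0^\infty\bar G(k)\Big(e^{-c'k^{1-\gamma}}+e^{-c'k(1+d)^{-\gamma}}\Big)dk\le K(1+d)^{\gamma(1-\beta)}.$$

The last expression is integrable against $h$. The contribution of this region therefore tends to zero as $A\to\infty$, uniformly in $S$. For $S=\infty$ this is the only region.

(ii) If $a>S/2$ and $d\ge S/4$, then $h(d)\le KS^{-\gamma-1}$, and (26) gives $\Lambda_S\ge ckzS^{-\gamma-1}$. Use the variables $(k,z)$ and integrate over $z\le S$ first. For large $S$ the contribution is at most

$$K\int_0^\infty\bar G(k)\min\{k^{-1},S^{-\gamma}\}\,dk,$$

which tends to zero by dominated convergence.

(iii) If $a>S/2$ and $d<S/4$, then $k>S/4$, so $\bar G(k)\le KS^{-\beta}$. Restricting (26) to $v\le(1+d+z)/8$ gives $\Lambda_S\ge cz(1+d+z)^{-\gamma}$. Use the variables $(d,z)$. The integral of the exponential over $z$ is at most $K(1+d)^\gamma$. The contribution is therefore at most

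$$KS^{-\beta}\int_0^S(1+v)^\gamma h(v)\,dv\le KS^{-\beta}\log S,$$

which tends to zero.

This proves (24). By translation, it holds with $0$ replaced by any fixed point.

*Step 2: two systems have common gaps.* Drive two systems with the same input, with parameters $S<\infty$ and $S'\le\infty$. Call $s$ a *gap* if no accepted request covers $s$ in either system.

Fix $\epsilon\in(0,1)$ and take $A$ from (24). Put $\pi=e^{-\lambda A}$ and $n=\lceil1/(\pi\sqrt\epsilon)\rceil$. Consider $n$ fixed points $s_1<\dots<s_n$ spaced $A$ apart. Let $E_j$ be the event that nothing arrives in $(s_j-A,s_j]$. Let $O_j$ be the event that, in at least one system, a request accepted by time $s_j-A$ covers $s_j$.

On $E_j\setminus O_j$ the point $s_j$ is a gap. The events $E_j$ are independent and have probability $\pi$. By nonanticipation, $E_j$ is independent of $O_j$. So, for large $S$ and $S'$,

$$\mathbb P[\text{no }s_j\text{ is a gap}]\le(1-\pi)^n+\sum_{j=1}^n\mathbb P[E_j\cap O_j]\le e^{-1/\sqrt\epsilon}+4\sqrt\epsilon. \tag{27}$$

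*Step 3: convergence and uniqueness.* Given a bounded interval $J$, apply (27) to $n$ points on each side of $J$. Almost surely, only finitely many requests have their intervals between the two outermost points. With probability tending to one, all of them arrive after $-\min\{S,S'\}$.

Suppose that this happens and that there are gaps $s<s'$ on the two sides of $J$. In either system, every accepted request that meets $(s,s')$ lies inside $(s,s')$. The decision on a request inside $(s,s')$ therefore depends only on earlier decisions on such requests. By induction on the order of arrival, these decisions agree in the two systems.

Since $\epsilon$ is arbitrary, the two systems accept the same requests meeting $J$ with probability tending to one as $S,S'\to\infty$.

By the Borel–Cantelli lemma, there is a sequence $S_i\to\infty$ along which the set of accepted requests meeting each bounded interval is almost surely eventually constant. The limit obeys the acceptance rule and is a nonanticipating function of the input, so it is a solution. Taking $S'=\infty$ shows that the systems started at $-S$ converge to every solution. This gives uniqueness and the stated convergence. Finally, uniqueness implies that the solution commutes with time shifts, so it is stationary. $\Diamond$

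## References

[1] Borovkov, A. A. (1984). *Asymptotic Methods in Queuing Theory*. Wiley.

[2] Chen, Y., Levi, R. and Shi, C. (2017). Revenue management of reusable resources with advanced reservations. *Production and Operations Management* **26**, 836–859.

[3] Coffman, E. G., Jr., Jelenković, P. and Poonen, B. (1999). Reservation probabilities. *Advances in Performance Analysis* **2**, 129–158.

[4] Fan, R. and Mani, N. (2023). Multidisperse random sequential adsorption and generalizations. Preprint.

[5] Kaufman, J. S. (1981). Blocking in a shared resource environment. *IEEE Transactions on Communications* **29**, 1474–1481.

[6] Kelly, F. P. (1991). Loss networks. *Annals of Applied Probability* **1**, 319–378.

[7] Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

[8] Levi, R. and Shi, C. (2015). Dynamic allocation problems in loss network systems with advanced reservation. arXiv:1505.03774.

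[9] Lu, Y. and Radovanović, A. (2007). Asymptotic blocking probabilities in loss networks with subexponential demands. *Journal of Applied Probability* **44**, 1088–1102. arXiv:0708.4059.

[10] Maillardet, R. J. and Taylor, P. G. (2016). Queues with advanced reservations: an infinite-server proxy for the bookings diary. *Advances in Applied Probability* **48**, 13–31.

[11] Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Annals of Probability* **7**, 745–789.

[12] Sevastyanov, B. A. (1957). An ergodic theorem for Markov processes and its application to telephone systems with refusals. *Theory of Probability and Its Applications* **2**, 104–112.

[13] van de Vrugt, M., Litvak, N. and Boucherie, R. J. (2014). Blocking probabilities in Erlang loss queues with advance reservation. *Stochastic Models* **30**, 187–196.
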